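\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\early}{B^{\mathrm{early}}}
\newcommand{\late}{B^{\mathrm{late}}}

\title{Asymptotic Consensus Under $\omega$-Regular Graph Hypotheses\\
and Unspecified Minimal Confidence Is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for averaging systems typically assume a property of the
sequence of communication digraphs and some positive lower bound on the nonzero
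weights, which may otherwise vary freely in time.
We give a necessary and sufficient condition, decidable in exponential time, for
such a statement to be true when the number of agents is given and the property
is defined by a B\"uchi automaton.
Self-confidence is not assumed, and decidability extends to bounded message and
memory delays.
The proof determines all zero patterns of limits of products of stochastic
matrices with prescribed digraphs and weights bounded away from zero.
\end{abstract}

\section{Introduction}

Agents that keep replacing their values by weighted averages of the values they
hear tend to agree.
This process models flocking and opinion formation, and it is a building block
of distributed algorithms.
Its theory consists largely of theorems of one shape:
\begin{quote}
If the sequence of communication digraphs has a certain property, and all
nonzero weights are at least some $\alpha>0$, then the agents reach asymptotic
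consensus.
\end{quote}
The classical properties combine connectivity with bounded intercommunication
intervals, symmetry, or the presence of a
leader~\cite{Tsi84,Mor05,BHOT05,CMA08,CB13}.
They also include self-confidence, that is, a self-loop at every node.
Nowak~\cite{Now13} observed that, for this reason, they contain neither the
Perron--Frobenius theorem nor Wolfowitz's theorem~\cite{Wol63}.
He replaced self-loops by aperiodic cores, and he showed by example that a
change of a single delay can turn oscillation into convergence.
This leaves the question of which properties make the statement true.

We answer this question for every $\omega$-regular property on a given number of
agents.
All the hypotheses just mentioned are of this kind once their numerical
parameters are fixed.
So is every hypothesis on the digraphs that can be written in linear temporal
logic.
Theorem~\ref{thm:main} gives an exact criterion and an algorithm that checks it.

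An exact criterion was known for unconstrained switching among a set of
digraphs~\cite{BO14}, where a counterexample can always be chosen periodic.
This is no longer so when the hypothesis asks that something happen infinitely
often.
One must then understand the limits of long products of stochastic matrices, and
the basic question about these limits is undecidable if the weights are
prescribed~\cite{GO10}.
It stays undecidable if the weights are unknown but do not change in
time~\cite{FGHO14}.
We show that it becomes decidable under the convention of consensus theory,
where the weights vary in time above an unspecified lower bound.

The core of the paper is Theorem~\ref{thm:limits}, which generates the digraphs
of all limit matrices by four finite rules.
The main rule describes when a very unlikely transition can be repeated until it
becomes likely, while other unlikely transitions remain negligible.
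The larger part of the proof shows that long products can do nothing beyond
these rules.

Section~\ref{sec:prelim} fixes the model and reviews earlier work.
Section~\ref{sec:patterns} states the rules, and Section~\ref{sec:regular}
derives the consensus criterion from them.
Section~\ref{sec:sound} shows that the rules produce only limit digraphs, and
Sections~\ref{sec:tame}--\ref{sec:long} show that they produce all of them.
Section~\ref{sec:conclusion} lists what remains open.

\section{Asymptotic Consensus}\label{sec:prelim}

\subsection{Computational Model}

We use the terminology of~\cite{Now13}.
A {\em synchronous setting\/} on the agents $[n]=\{1,\dots,n\}$ is a sequence
$A(1),A(2),\dots$ of row stochastic matrices.
Its executions are given by $x(t)=A(t)x(t-1)$.
It {\em reaches asymptotic consensus\/} if, for every $x(0)\in\mathbb{R}^n$, all
$x_i(t)$ converge to a common limit.
It has {\em minimal confidence\/} $\alpha>0$ if all nonzero entries are at
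least~$\alpha$.
The digraph $G(A)$ of a matrix~$A$ consists of the pairs $(a,b)$ with
$A(a,b)>0$.
In all our digraphs, every node has an outgoing edge.
A digraph is {\em coordinated\/} if some node is reachable from all nodes.

A {\em B\"uchi automaton\/}~$\cA$ has a finite set of states, some initial and
some accepting, and transitions labeled by digraphs on~$[n]$.
It accepts the sequences that label a run which starts in an initial state and
visits accepting states infinitely often.
The sets of sequences obtained in this way are called {\em $\omega$-regular}.
The {\em environment of~$\cA$\/} consists of all synchronous settings that have
some minimal confidence and whose sequence of digraphs is accepted by~$\cA$.
It reaches asymptotic consensus if all its settings do.

\begin{ex}\label{ex:moreau}
The following is a variant of an example of Moreau~\cite{Mor05}.
Let $n=3$, and let $G_{ab}$ consist of all self-loops and the edge $(a,b)$.
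Consider the sequences over $G_{21},G_{12},G_{23},G_{32}$ in which each of the
four occurs infinitely often.
The ultimately periodic ones lead to consensus by~\cite{Tsi84}.
Now use equal weights and $x(0)=(1,0,0)$.
In round $k=3,4,\dots$, apply $G_{21}$ for $k$ steps, then $G_{12}$, then
$G_{23}$ for $k$ steps, then $G_{32}$.
Round~$k$ decreases $x_1-x_3$ by at most $2^{-k}$, so there is no consensus.
\end{ex}

\subsection{Related Work}

Sufficient conditions with self-confidence are due to Tsitsiklis~\cite{Tsi84},
Moreau~\cite{Mor05}, Blondel et al.~\cite{BHOT05}, Cao, Morse, and
Anderson~\cite{CMA08}, and others; Charron-Bost~\cite{CB13} unifies many of
them.
Nowak~\cite{Now13} extends the conditions for coordinated and for completely
reducible digraphs to sequences with a suitable aperiodic core.

For unconstrained switching, the work of Wolfowitz~\cite{Wol63} and
Paz~\cite{Paz71} led to the following result; see also~\cite{CHJ15}.

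\begin{thm}[Blondel and Olshevsky~\cite{BO14}]\label{thm:bo}
Whether all sequences from a compact set of stochastic matrices reach asymptotic
consensus depends only on the digraphs of the matrices.
The question is decidable for finite sets, but not in polynomial time unless
$\mathrm{P}=\mathrm{NP}$.
\end{thm}

This settles our problem for automata with one state.
Limits of products have been studied mostly for probabilistic automata.
The {\em value~$1$ problem\/} asks, for finitely many stochastic matrices, a
node~$i$, and a set~$Y$, whether $P(i,Y)=\sum_{b\in Y}P(i,b)$ has supremum~$1$
over all products~$P$.

\begin{thm}[Gimbert and Oualhadj~\cite{GO10}, Fijalkow et
al.~\cite{FGHO14}]\label{thm:undec}
The value~$1$ problem is undecidable for rational matrices.
If only the digraphs are given, it is undecidable whether one can choose one
matrix for each of them so that the value is~$1$.
\end{thm}

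We borrow several ideas.
The operation~$\sharp$ below is that of the Markov monoid of Fijalkow, Gimbert,
and Oualhadj~\cite{FGO12}, which solves the value~$1$ problem for a subclass of
automata.
It is modeled on the stabilization of tropical matrices by Leung and Simon;
see~\cite{Sim94}.
Our amplification rule generalizes the gadget behind the undecidability proof
of~\cite{GO10}.
The moving cores of Section~\ref{sec:cores} are a finite counterpart of the jets
in the decomposition--separation theorem of Blackwell, Cohn, and
Sonin~\cite{Son08}.
None of these results is used in our proofs.

\subsection{Digraphs of Matrix Products}

We multiply digraphs as relations, so that $G(PP')=G(P)G(P')$.
We write $YF$ for the set of successors in~$F$ of a node or set~$Y$.
A {\em class\/} is a strongly connected component that no edge leaves.

Let~$D$ be idempotent, that is, $D^2=D$.
Then~$D$ is transitive.
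Hence every node has an edge into some class, and a node with an edge into a
class has edges to all its nodes.
Let $D^\sharp$ consist of the edges of~$D$ that end in a class.
If $G(P)=D$, then $P^k$ converges to an idempotent matrix with
digraph~$D^\sharp$, by the Perron--Frobenius theorem.
A digraph~$E$ is {\em stable\/} if $E=E^2=E^\sharp$.
In particular, the digraph of an idempotent stochastic matrix is stable.

Fix a set~$\cG$ of digraphs.
An {\em $\alpha$-product\/} is a finite, possibly empty, product of stochastic
matrices with digraphs in~$\cG$ and nonzero entries at least~$\alpha$.
The closure $\cS_\alpha$ of the set of $\alpha$-products is a compact monoid.
A {\em limit digraph\/} is the digraph of a matrix in $\cS_\alpha$ for some
$\alpha>0$.
The freedom to vary the weights enters through Doob's transform.

\begin{lem}\label{lem:tilt}
Let $P\in\cS_\alpha$ and $h\in[1,M]^n$.
Then the matrix $P^h(a,b)=P(a,b)h(b)/(Ph)(a)$ lies in $\cS_{\alpha/M}$.
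If~$P$ is a finite product, so is $P^h$, with the same sequence of digraphs.
\end{lem}
\begin{proof}
For $P=A_1\cdots A_m$, put $h_t=A_{t+1}\cdots A_mh\in[1,M]^n$.
The stochastic matrices $A_t(a,b)h_t(b)/h_{t-1}(a)$ have product~$P^h$.
The general case follows by continuity.
\end{proof}

\section{Patterns and Cascades}\label{sec:patterns}

A {\em pattern\/} from~$i$ to~$j$ is a tuple $\tau=(i,j,F,B,H)$ with digraphs
$F\subseteq H$ and a set~$B$ such that $j\in B\subseteq iH$.
We denote its components by $F_\tau,B_\tau,H_\tau$.
It stands for a family of matrices with digraph~$H$ in which the transition
from~$i$ to~$j$ may be rare.
The transitions in~$F$ are not rare, and all other transitions that end
outside~$B$ are much rarer than $(i,j)$.
The product
\[
(i,j,F,B,H)(j,k,F',B',H')=(i,k,FF',BF'\cup B',HH')
\]
is associative.
The {\em plain\/} patterns of a digraph~$H$ are the tuples $(i,j,H,iH,H)$ with
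$(i,j)\in H$.

A {\em cascade\/} from~$i$ to~$j$ is a triple $(\rho,\tau,\sigma)$ of patterns,
from~$i$ to some node~$v$, from~$v$ to~$v$, and from~$v$ to~$j$, such that
$\tau\tau=\tau$.
Its {\em product\/} is $\rho\tau\sigma$.
Its {\em background\/} and its sets of {\em early\/} and {\em late\/} nodes are
\[
R=F_\rho F_\tau H_\tau H_\sigma,\qquad
\early=(B_\rho\cup B_\tau)F_\tau H_\tau H_\sigma,\qquad
\late=vH_\tau H_\sigma .
\]
It stands for products $\rho\tau\cdots\tau\sigma$ in which the distinguished
transition becomes less rare from each factor to the next.
Since $F_\tau=F_\tau^2\subseteq F_\tau H_\tau$ and $v\in B_\tau\subseteq
vH_\tau$, we have $B_{\rho\tau\sigma}\subseteq\early\cup\late$.

Let~$\cM$ and~$\cT$ be the least sets of digraphs and of patterns that obey the
following rules.
\begin{enumerate}
\item[(R1)] $\cM$ contains $\cG$ and the identity.
The plain patterns of members of~$\cM$ are in~$\cT$, and $H_\tau\in\cM$ for all
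$\tau\in\cT$.
\item[(R2)] $\cT$ is closed under products.
\item[(R3)] If $D\in\cM$ is idempotent, then $D^\sharp\in\cM$, and
$(v,v,D^\sharp,vD,D)\in\cT$ whenever $(v,v)\in D$.
\item[(R4)] Let $(\rho,\tau,\sigma)$ be a cascade from~$i$ to~$j$ with patterns
in~$\cT$.
Let $E\in\cM$ be stable, with~$i$ in a class~$K$ of~$E$, and put
$U=\{a:(a,i)\in E\}$.
If $ERE=E$ and $\early E\subseteq K$, then for every $j'\in jE\setminus K$,
\[
\big(i,\ j',\ E,\ K\cup B_{\rho\tau\sigma}E,\ E\cup(U\times\late E)\big)\in\cT .
\]
\end{enumerate}
Note that~$\cM$ is closed under products.
There are $2^{O(n^2)}$ patterns, so both sets can be computed in time
$2^{O(n^2)}$.

\begin{thm}\label{thm:limits}
The limit digraphs of~$\cG$ are exactly the members of~$\cM$.
\end{thm}

The proof occupies Sections~\ref{sec:sound}--\ref{sec:long}.
Since each $\cS_\alpha$ is compact, we obtain the following contrast to
Theorem~\ref{thm:undec}.

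\begin{cor}
Given $\cG$, $i$, and~$Y$, it is decidable whether there is an $\alpha>0$ such
that $P(i,Y)$ has supremum~$1$ over all $\alpha$-products.
This holds if and only if $iH\subseteq Y$ for some $H\in\cM$.
\end{cor}

\begin{ex}
The gadget of~\cite{GO10} shows that products and~$\sharp$ do not suffice.
Take nodes $0,1,2,1',2'$ and $\cG=\{D,G\}$, where both digraphs have self-loops
at $1'$ and~$2'$.
In addition, $D$ has self-loops at $0,1,2$ and the edges $(1,0),(2,0)$,
while~$G$ has the edges $(0,1),(0,2),(1,1'),(2,2')$.
Products and~$\sharp$ preserve the symmetry that exchanges $1,1'$ with $2,2'$.
Apply (R4) with $E=D^\sharp$, with $\tau=(1,1,D^\sharp,\{0,1\},D)$, and with the
plain patterns $\rho$ and~$\sigma$ of~$G$ for the edges $(0,1)$ and $(1,1')$.
Here $\early E=\{0\}$ and $\late E=\{0,1'\}$.
We get a limit digraph that contains $(0,1')$ but not $(0,2')$.
\end{ex}

\section{Regular Environments}\label{sec:regular}

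Let~$q$ be a state of a B\"uchi automaton~$\cA$.
Consider the products $A(t)\cdots A(1)$ with $t\geq1$ whose digraphs
$G(A(1)),\dots,G(A(t))$ label a run from~$q$ to~$q$.
Let $\cM_q$ be the set of digraphs of limits of sequences of such products with
a common minimal confidence.
Call two nodes {\em separable at~$q$\/} if there is a run from an initial state
to~$q$, with labels $G_1,\dots,G_t$ for some $t\geq0$, such that the two nodes
start walks through $G_t,\dots,G_1$ that are never at the same node at the same
time.

\begin{thm}\label{thm:main}
The environment of~$\cA$ fails to reach asymptotic consensus if and only if
there are an accepting state~$q$, a stable digraph $E\in\cM_q$, and two nodes in
different classes of~$E$ that are separable at~$q$.
If~$\cA$ has $k$ states, this can be decided in time $2^{O((n+k)^2)}$.
\end{thm}

\begin{cor}\label{cor:shift}
Suppose that deleting the first digraph of an accepted sequence always gives an
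accepted sequence.
Then the environment of~$\cA$ reaches asymptotic consensus if and only if, for
every reachable accepting state~$q$, all digraphs in $\cM_q$ are coordinated.
\end{cor}

\begin{cor}\label{cor:delay}
Consider updates $x_i(t)=\sum_jA_{i,j}(t)\,x_j(t-\Delta_{i,j}(t))$ with delays
$1\leq\Delta_{i,j}(t)\leq\min\{d,t\}$, where $\Delta_{i,i}(t)>1$ is allowed.
Given $n$, $d$, and a B\"uchi automaton that reads the pairs
$(G(A(t)),\Delta(t))$, it is decidable whether all accepted settings that have
some minimal confidence reach asymptotic consensus.
\end{cor}

The remainder of this section derives these statements from
Theorem~\ref{thm:limits}.

Suppose that a setting of the environment does not reach consensus.
Write $P(t,s)=A(t)\cdots A(s+1)$.
Let $t_0=0$, and let $0<t_1<t_2<\cdots$ be times at which an accepting run is in
the same accepting state~$q$.
After passing to a subsequence, $Q_k=\lim_lP(t_l,t_k)$ exists for every
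$k\geq0$, and $Q_k$ converges to some~$\Pi$.
From $Q_k=Q_lP(t_l,t_k)$ we get $Q_k=\Pi Q_k$, and then $\Pi^2=\Pi$.
Thus $E=G(\Pi)\in\cM_q$ is stable.

The rows of $Q_0$ are not all equal, since otherwise the nested intervals
$[\min_ix_i(t),\max_ix_i(t)]$ would shrink to a point in every execution.
As $Q_0=\Pi Q_0$, the rows of $Q_0$ agree within each class of~$E$, and the
other rows are averages of these.
So two nodes in different classes have different rows in $Q_0$, and hence in
some $P(t_l,0)$.
If two nodes have different rows in $A(t)P(t-1,0)$, then they have successors in
$G(A(t))$ with different rows in $P(t-1,0)$.
By induction, our two nodes are separable at~$q$.

Conversely, let $a$ and~$a'$ be separable at~$q$ and lie in different classes
$K$ and~$K'$ of~$E$.
Taking a limit of powers, we find an idempotent~$\Pi$ with digraph~$E$ that is a
limit of products along runs from~$q$ to~$q$ with a common minimal confidence.
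We build a setting in three parts.
First follow the run that witnesses separability.
The two walks use different rows at every step, so we can choose weights that
give each of them probability at least $0.9$.
If $x(0)$ is the indicator of the end of the first walk, we arrive at
$x_a\geq0.9$ and $x_{a'}\leq0.1$.
Next apply a product close to $\Pi^h$, where~$h$ is large at $a,a'$ and~$1$
elsewhere, as Lemma~\ref{lem:tilt} allows.
This gives $x\geq0.8$ on~$K$ and $x\leq0.2$ on~$K'$.
Finally, for $k=1,2,\dots$, apply a product within $2^{-k}/10$ of~$\Pi$ in the
row sum norm.
After each of these, $x\geq0.7$ on~$K$ and $x\leq0.3$ on~$K'$.
The setting belongs to the environment and does not reach consensus.

Separability is a reachability question on triples of a state and two nodes.
To compute $\cM_q$, add the states of~$\cA$ and two symbols $\iota,\bot$ as new
nodes.
For a transition from $q_1$ to~$q_2$, extend its label by the edge $(q_2,q_1)$
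and by edges from all other new nodes to~$\bot$.
Let~$\cG$ be the set of extended labels.
A backward product contains the edges $(q,q)$ and $(\iota,\bot)$ exactly if it
comes from a nonempty run from~$q$ to~$q$.
The entries at the new nodes are $0$ or~$1$, so they are eventually constant in
a convergent sequence.
Hence $\cM_q$ consists of the restrictions to~$[n]$ of the members of~$\cM$ that
contain these two edges.
This proves Theorem~\ref{thm:main}.

For Corollary~\ref{cor:shift}, note that a digraph is coordinated exactly if it
has one class.
If a member of $\cM_q$ has two classes, start with the indicator of one of them
and use only the third part of the construction, which does not need
idempotence.
The resulting sequence is a tail of an accepted sequence, so it is accepted.
Corollary~\ref{cor:delay} follows from the standard reduction to a synchronous
setting on $nd$ agents that hold the last $d$ values of each
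agent~\cite{CMA08}.
The condition $\Delta_{i,j}(t)\leq t$ is checked by a counter up to~$d$.

\section{Realization of Patterns}\label{sec:sound}

From now on, we read a product from left to right as the transition matrices of
a Markov chain.
The word {\em time\/} refers to this chain.

A pattern $(i,j,F,B,H)$ is {\em realizable\/} if, for every $\Lambda\geq1$,
there are $\alpha>0$, $c\in(0,1)$, and a set $A\ni i$ with the following two
properties.
First, $aF\cap B\neq\emptyset$ for all $a\in A$.
Second, for every $\eps\in(0,1]$ there is a $P\in\cS_\alpha$ with $G(P)=H$ and
\[
P\geq c\ \text{ on }F,\qquad
P(a,j)\geq c\eps\ \text{ for }a\in A,\qquad
P\leq\eps^\Lambda/c\ \text{ outside }F\cup(A\times B).
\]

\begin{prop}\label{prop:sound}
All members of~$\cM$ are limit digraphs, and all members of~$\cT$ are
realizable.
\end{prop}

We check that each rule preserves these properties.
For (R1), take $A=\{i\}$ and a matrix that does not depend on~$\eps$.

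For (R2), realize the two factors with exponent $2\Lambda$ and parameter
$\sqrt\eps$, with sets $A$ and~$A'$, and multiply.
Put $A''=A\cup\{a:aF\cap A'\neq\emptyset\}$.
For $a\in A''$, the set $aFF'$ meets $BF'\cup B'$, and the entry $(a,k)$ is at
least $cc'\eps$.
The upper bound holds because the product of $F\cup(A\times B)$ and
$F'\cup(A'\times B')$ is contained in $FF'\cup(A''\times(BF'\cup B'))$.

For (R3), let $P\in\cS_\alpha$ have digraph~$D$, with nonzero entries at least
$p\in(0,1)$.
The limit of its powers has digraph~$D^\sharp$.
Put $A=\{a:(a,v)\in D\}$ and $\mu=(1-p)^{1/\Lambda}$.
For $a\in A$, both $aD^\sharp$ and $vD$ contain $vD^\sharp$.
Let $P'=P^h$, where $h=1$ off~$v$ and $h(v)$ is so large that $P'(v,v)\geq\mu$.
The rows outside~$A$ are unchanged, and $P'(a,v)\geq p$ for $a\in A$.
So every step of~$P'$ enters~$v$ or a class with probability at least~$p$.
Let $k\geq1$ be least with $\mu^k\leq\eps$.
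Then $(P')^k(a,v)\geq p\eps$ for $a\in A$.
By transitivity, a walk from~$a$ to~$b$ with
$(a,b)\notin D^\sharp\cup(A\times vD)$ never enters~$v$ or a class.
Such entries of $(P')^k$ are therefore at most $(1-p)^k\leq\eps^\Lambda$.
The entries on $D^\sharp$ are positive for all~$k$ and have positive limits, so
they are bounded below.

\begin{lem}
Rule (R4) preserves realizability.
\end{lem}
\begin{proof}
Given~$\Lambda$, realize $\rho$, $\tau$, and $\tau\sigma$ with exponent
$\Lambda'=5\Lambda+5$ and common $\alpha$ and~$c$.
Write $\rho[x]$ for the matrix with parameter~$x$ and $A_\rho$ for the set, and
likewise for the other two.
We may assume that $\cS_\alpha$ contains an idempotent~$\Pi$ with digraph~$E$.
Fix $\eps\leq1/2$, put $\eps_p=\eps^{2^p}$, and consider
\[
Q_N=\Pi\cdot\rho[\eps_N]\cdot\tau[\eps_N]\,\tau[\eps_{N-1}]\cdots\tau[\eps_1]
\cdot(\tau\sigma)[\eps_0]\cdot\Pi .
\]
It induces a stochastic matrix~$q_N$ on the classes of~$E$.
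Below, $C$ denotes constants independent of $\eps$ and~$N$, and $o(\cdot)$
refers to $N\to\infty$.

A {\em fault\/} is a step outside the set $F\cup(A\times B)$ of its factor.
In a factor with parameter~$x$ it has probability at most $nx^{\Lambda'}/c$.
{\em Stage~$p$\/} is the time just after $\tau[\eps_p]$.
A node~$y$ is {\em safe\/} for a class~$K'$ if $yH_\tau H_\sigma E\subseteq K'$.
A walk that is safe for~$K'$ at some stage is so at all later stages, and it
ends in~$K'$.
By the hypotheses of (R4), the nodes of $K'F_\rho F_\tau$ are safe for~$K'$, and
those of $(B_\rho\cup B_\tau)F_\tau$ are safe for~$K$.

Let $a\in K'\neq K$.
If $a\in A_\rho$, then $aF_\rho F_\tau$ meets $B_\rho F_\tau$.
If $aF_\rho$ meets $A_\tau$, then $aF_\rho F_\tau=aF_\rho F_\tau^2$ meets
$B_\tau F_\tau$.
Both are impossible, since no node is safe for two classes.
So a walk from~$K'$ without a fault up to stage~$N$ is safe for~$K'$, and
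$1-q_N(K',K')\leq C\eps_N^{\Lambda'}$.

Now start in~$K$, and let ``safe'' refer to~$K$.
Let $u_p$ be the probability of being at~$v$ at stage~$p$, and put $u=u_1$.
We have $u_N\geq\eps_N^2/C$ and $u_{p-1}\geq c\eps_{p-1}u_p$.
Since $\eps_1\cdots\eps_{p-1}\geq\eps_p$, it follows that
\[
u\geq c^p\eps_pu_p\quad(1\leq p\leq N)
\qquad\text{and}\qquad \eps_N^{\Lambda'}=o(u).
\]
By induction, a faultless walk is safe or in $B_\tau$ at every stage, and it is
safe if its last step was in~$F_\tau$.
So a walk that is faultless and unsafe at stage~$p$ was in $A_\tau$ one step
earlier.
From there it could have moved to~$v$ with probability at least $c\eps_p$.
The probability of such walks therefore satisfies
\[
w_p\leq\frac{u_p}{c\eps_p}\leq c^{-p-1}\eps_{p-1}^{-4}\,u .
\]

The walks that end outside~$K$ are of three kinds.
Those with a fault up to stage~$N$ have probability $o(u)$.
Those whose first fault comes later have probability at most
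$\sum_pw_p\,n\eps_{p-1}^{\Lambda'}/c\leq C\eps^{\Lambda'-4}u$.
The faultless ones have probability at most $w_1\leq C\eps^{-4}u$, and they end
in $B_{\tau\tau\sigma}E\subseteq B_{\rho\tau\sigma}E$.
Walks of the last two kinds are in $B_\tau\subseteq vH_\tau$ at stage~$N$, so
they end in $\late E$.
In the other direction, walks through~$v$ at stage~$1$ reach the class of~$j'$
with probability at least $\eps u/C$.
They reach every class in $\late E$ with probability at least $c_\eps u$, where
$c_\eps>0$ does not depend on~$N$.

Put $\ell=1-q_N(K,K)$.
For large~$N$ we have $\eps u/C\leq\ell\leq C\eps^{-4}u$.
Also $\ell\leq1-c^2$, because steps in $F_\rho$ and $F_\tau$ lead to a safe
node.
Take a limit point of $Q_N^{\lceil1/\ell\rceil}$ as $N\to\infty$, and let
$\bar q$ be its matrix on the classes.
The classes other than~$K$ are absorbing for~$\bar q$, since they lose only
$o(\ell)$ in each repetition.
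Hence $1/C\leq\bar q(K,K)\leq1/e$, and the rest of row~$K$ is distributed in the
limiting proportions $q_N(K,K')/\ell$.
For $K'\neq K$, the entry $\bar q(K,K')$ is thus positive exactly if
$K'\subseteq\late E$.
It is at least $\eps^5/C$ if $j'\in K'$, and at most $C\eps^{5\Lambda}$ if
$K'\not\subseteq B_{\rho\tau\sigma}E$.
With $\eps=x^{1/5}/2$ and $A=U$, the limit point realizes the new pattern at the
parameter $x\in(0,1]$.
\end{proof}

\section{Tame Sets of Matrices}\label{sec:tame}

To show that every limit digraph lies in~$\cM$, we prove a quantitative
statement by induction.
From here on, all patterns, including those in cascades, belong to~$\cT$.

Let~$P$ be stochastic and $\eps=P(i,j)>0$.
Given $c,\theta\in(0,1)$, a pattern $(i,j,F,B,H)$ {\em fits\/}~$P$ if
\[
P\geq c\eps^\theta\ \text{ on }F\qquad\text{and}\qquad
P(i,\cdot)\geq c\eps\ \text{ on }B.
\]
A cascade from~$i$ to~$j$ is {\em $(M,\varphi)$-sharp\/} for~$P$ if
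\[
P\geq M\eps\ \text{ on }R,\qquad
P(i,\cdot)\geq M\eps\ \text{ on }\early,\qquad
P(i,\cdot)\geq\varphi\eps\ \text{ on }\late .
\]
A set of stochastic matrices is {\em tame\/} if there are $c,\theta\in(0,1)$ for
which the following hold, with constants that do not depend on the member~$P$.
\begin{enumerate}
\item[(T1)] For every $\gamma>0$ there is $\varphi>0$ such that each~$P$ has an
$H\in\cM$ that contains all $(a,b)$ with $P(a,b)\geq\gamma$ and on which
$P\geq\varphi$.
\item[(T2)] For every $\gamma>0$ there is $\varphi>0$ such that, whenever
$P(i,j)\geq\gamma$, some pattern~$\tau$ from~$i$ to~$j$ fits~$P$ and has
$P\geq\varphi$ on~$H_\tau$.
\item[(T3)] For every $M\geq1$ there are $\gamma,\varphi>0$ such that, whenever
$0<P(i,j)<\gamma$, some cascade from~$i$ to~$j$ is $(M,\varphi)$-sharp for~$P$
and has a product that fits~$P$.
\end{enumerate}

\begin{prop}\label{prop:tame}
For every $\alpha>0$, the set of $\alpha$-products is tame.
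\end{prop}

This completes the proof of Theorem~\ref{thm:limits}.
Indeed, let $\alpha$-products $P_k$ converge to~$P$, and apply (T1) with~$\gamma$
below all nonzero entries of~$P$.
For large~$k$, the digraph it provides for $P_k$ is~$G(P)$.

The identity and the $\alpha$-products with one factor form a tame set: use
plain patterns, and note that (T3) is vacuous for $\gamma=\alpha$.
Finite unions of tame sets are tame, since we may decrease~$c$ and
increase~$\theta$.

\begin{lem}\label{lem:product}
The set of products $P'P''$ of members of two tame sets is tame.
\end{lem}
\begin{proof}
Take common $c$ and~$\theta$.
Let $P=P'P''$ and $\eps=P(i,j)>0$.
Choose~$k$ such that $\eps'=P'(i,k)$ and $\eps''=P''(k,j)$ satisfy
$\eps/n\leq\eps'\eps''\leq\eps$.
If $\tau'$ and $\tau''$ fit these two entries, then $\tau'\tau''$ fits~$P$ with
constants $c^2/n$ and~$\theta$.
Properties (T1) and (T2) follow by using the threshold $\gamma/n$ in both
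factors.

For (T3), let $\gamma''$ be the threshold that (T3) gives for $P''$ and $nM/c$.
If $\eps''<\gamma''$, take the resulting cascade $(\rho,\tau,\sigma)$ and any
fitting~$\tau'$.
The cascade $(\tau'\rho,\tau,\sigma)$ has background $F_{\tau'}R$, early set
$B_{\tau'}R\cup\early$, and the same late set, so it is sharp as required.
If $\eps''\geq\gamma''$, then (T2) gives $\tau''$ with $P''\geq\varphi''$ on
$H_{\tau''}$.
For small~$\gamma$, the entry $\eps'<\gamma/\gamma''$ admits a cascade
$(\rho,\tau,\sigma)$ from (T3) for $P'$ and $nM/\varphi''$.
Use $(\rho,\tau,\sigma\tau'')$.
This multiplies the background, the early set, and the late set by
$H_{\tau''}$.
\end{proof}

Call~$P$ {\em $(r,\zeta)$-separating\/} if there are nodes $i_1,\dots,i_r$ and
disjoint sets $Y_1,\dots,Y_r$ with $P(i_s,Y_s)\geq1-\zeta$ for all~$s$.
We prove the following claim by downward induction on~$r$:
\begin{quote}
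There is a $\zeta\in(0,1)$ such that the $(r,\zeta)$-separating
$\alpha$-products form a tame set.
\end{quote}
For $r=n+1$ the set is empty.
For $r=1$ the claim is Proposition~\ref{prop:tame}.

Assume the claim for $r+1$, with constant~$\zeta'$.
Cut an $\alpha$-product~$P$, from the left, into shortest nonempty factors that
are not $(r+1,\zeta')$-separating, and a remainder.
Call these factors {\em pieces}.
Without its last matrix, a piece is empty or $(r+1,\zeta')$-separating, and so
is the remainder.
By Lemma~\ref{lem:product}, all pieces and remainders form a tame set.

By Ramsey's theorem there is an~$N$ with the following property.
Given $N$ digraphs and a walk through them, some nonempty run of consecutive
digraphs has an idempotent product, and the walk is at the same node at both
ends of the run.
(Color each pair of times by the product and the two nodes, and take a
monochromatic triangle.)
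Group the pieces into {\em windows\/} of $2N$ pieces.
The windows form a tame set, with constants $c_0$ and~$\theta_0$, say.

If~$P$ has a complete window, write $P=P_0P_1\cdots P_mP'$, where the $P_l$ are
windows and $P'$ consists of fewer than $2N$ pieces and the remainder.
Put $P_{t,t'}=P_{t+1}\cdots P_{t'}$.
By Lemma~\ref{lem:product}, it remains to find~$\zeta$ such that the matrices
$P_{0,m}$ arising from $(r,\zeta)$-separating products form a tame set.
We do so in the next two sections.
There, $C$ denotes constants that depend only on $n$, $\cG$, and~$\alpha$.

\section{Moving Cores}\label{sec:cores}

A separating product stores $r$ values, and none of its pieces can store more.
We show that the values are held by $r$ sets of nodes that move in time.
These sets play the role that aperiodic cores play in~\cite{Now13}, but their
existence is not an assumption.

Fix $\theta\in(\theta_0,1)$, and $\gamma_0>0$ such that
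$c_0\eps^{\theta_0}\geq(2n\eps)^\theta$ for $\eps\leq\gamma_0$.
Apply (T1) to each piece with the threshold
$\min\{\zeta'/n,\gamma_0/(2Nn)\}$, and call the edges of the resulting digraph
{\em heavy}.
There is a constant $\beta\in(0,1)$ such that every heavy walk within a window
has weight at least~$\beta$.
Let $W_l\in\cM$ be the product of the heavy digraphs of window~$l$.
Then $P_l\leq\gamma_0$ outside~$W_l$.
Put $\zeta=\beta^2/4$, and assume from now on that~$P$ is
$(r,\zeta)$-separating.
Time~$l$ is the end of window~$l$.

\begin{lem}\label{lem:cores}
For $0\leq l\leq m$ there are disjoint nonempty sets $Z_l^1,\dots,Z_l^r$, and
sets $U_l^1,\dots,U_l^r$ that cover~$[n]$, with the following properties.
\begin{enumerate}
\item[(a)] The digraph $E_l=\bigcup_sU_l^s\times Z_l^s$ lies in~$\cM$ and is
contained in~$W_l$.
For $l\geq1$, a node of $Z_{l-1}^s$ belongs to $U_l^{s'}$ exactly if $s'=s$.
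\item[(b)] If $t<t'$, $x\in Z_t^s$, and $y\in Z_{t'}^s$, then with probability
at least $\beta/2$ the chain moves from $(t,x)$ to $(t',y)$ and avoids all
$Z_l^{s'}$ with $s'\neq s$ on the way.
\item[(c)] For every $(x,y)\in W_l$ there is a pattern $(x,y,F,B,W_l)$ in which
all edges of~$F$ end in $Z_l=\bigcup_sZ_l^s$.
\end{enumerate}
\end{lem}
\begin{proof}
In a piece, no $r+1$ nodes have pairwise disjoint sets of heavy successors,
since the piece is not $(r+1,\zeta')$-separating.
Hence a nonempty product of heavy digraphs has at most $r$ classes.

The {\em $s$-defect\/} of a node at a time between pieces is the probability
that the chain from there, run to the end of~$P$, finishes outside~$Y_s$.
It is a martingale along the chain, so at every time some node has $s$-defect at
most~$\zeta$.
Two different defects of a node sum to at least~$1$.
Along a heavy walk within a window, a defect grows by a factor of at
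most~$1/\beta$.

Choose a run with idempotent heavy product~$D$ in the first half of window~$l$.
For each~$s$, take a node of $s$-defect at most~$\zeta$ at the start of the run.
Its $D$-successors contain a class~$K^s$.
This class and all its heavy successors in the window have $s$-defect at most
$\beta/4$.
So the $K^s$ are distinct, and they are all the classes of~$D$.
Let $Z_l^s$ be the set of heavy successors of $K^s$ at the end of the window.
Replacing~$D$ by $D^\sharp$ in the product~$W_l$ gives a digraph of the form in
(a).
The $W_l$-successors of $Z_{l-1}^s$ have $s$-defect at most $1/4$, which gives
the rest of~(a).

For (b), the $s$-defect of the chain stays below $\beta/2$ with probability at
least $1/2$, by the maximal inequality.
The nodes of $Z_l^{s'}$ and $U_{l+1}^{s'}$ with $s'\neq s$ have $s$-defect at
least $\beta/2$ at time~$l$.
So with probability at least $1/2$ the chain avoids them up to time $t'-1$.
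It is then in $U_{t'}^s$ and moves to~$y$ with probability at least~$\beta$.

For (c), take a heavy walk from~$x$ to~$y$.
In the second half of the window there is a run with idempotent product~$D'$ at
both ends of which the walk is at one node~$v$.
The heavy successors of each $K^s$ at the end of this run contain a class
of~$D'$.
These $r$ classes are distinct, so $D'$ has no others.
Multiply the pattern $(v,v,(D')^\sharp,vD',D')$ by the plain patterns of the
heavy products before and after the run.
\end{proof}

We call $Z_l^s$ the {\em core\/} of {\em color\/}~$s$ at time~$l$, and $(l,x)$
with $x\in Z_l^s$ a {\em core point}.
From every node, the chain enters a core in the next window with probability at
least~$\beta$.
For $t<t'$, Lemma~\ref{lem:cores} gives
\begin{equation}\label{eq:E}
E_{t,t'}:=E_{t+1}\cdots E_{t'}=\bigcup_sU_{t+1}^s\times Z_{t'}^s\in\cM,
\qquad P_{t,t'}\geq\beta^2/2\ \text{ on }E_{t,t'} .
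\end{equation}

We next attach patterns to paths of the chain.
Let $x_t,\dots,x_{t'}$ be a path with step weights
$\eps_l=P_l(x_{l-1},x_l)>0$, and put $c_1=\min\{c_0,\beta\}$.
Relative to this path, a pair $(a,b)$ in window~$l$ is
\begin{itemize}
\item an {\em $M$-step\/} if $P_l(a,b)\geq M\eps_l$, where $M>0$;
\item a {\em side step\/} if $P_l(a,b)\geq(2n\eps_l)^\theta$, or if $b\in Z_l$
and $P_l(a,b)\geq\beta$.
\end{itemize}
A {\em side walk\/} consists of side steps.
A {\em branch\/} starts at $(t,x_t)$, follows the path for zero or more steps,
takes at most one $c_1$-step, and continues as a side walk.
Both may stop at any time.
The path {\em covers\/} a pattern $(x_t,x_{t'},F,B,H)$ if every edge of~$F$
joins the ends of a side walk from time~$t$ to time~$t'$, and every node of~$B$
is the end of a branch at time~$t'$.
It covers a cascade if it covers its product.

A concatenation of paths covers the product of patterns that they cover.
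A path between core points of the same color covers the corresponding plain
pattern of $E_{t,t'}$.
A single step of weight at most~$\gamma_0$ covers every pattern with the same
ends that fits~$P_l$.
A step in~$W_l$ covers the pattern of Lemma~\ref{lem:cores}(c).

We can thus fix a covered {\em step pattern\/} for every step.
For a step outside~$W_l$, we choose a fitting pattern that maximizes the minimum
of $P_l$ on~$H$.
By (T2), a positive lower bound on the weight of a step yields a positive lower
bound for $P_l$ on the digraph~$H$ of its step pattern.

\section{Long Products}\label{sec:long}

We now show that most paths of the chain cover only fitting patterns, and that
most paths cover the patterns and cascades asked for in (T2) and (T3).
All statements apply to every subinterval of $[0,m]$.
When one interval is fixed, we renumber it as $[0,m]$ and write $P=P_{0,m}$.
We let~$X$ be the chain started at $(0,i)$.
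Side walks, branches, and $M$-steps refer to the random path~$X$.

\subsection{Side Walks and Branches}

For a target node~$b$ and $p\in(0,1]$, put
\[
g(t,y)=P_{t,m}(y,b),\qquad \cY(p)=\{(t,y):g(t,y)\geq p\},\qquad
p'=\beta^2p/8 .
\]

\begin{lem}\label{lem:union}
For all nodes $a,b,i$ and all $M>0$:
\begin{enumerate}
\item[(i)] The probability that some side walk from $(0,a)$ meets $\cY(p)$ is at
most $C(P(a,b)/p)^{1/\theta}$.
\item[(ii)] The probability that some branch meets $\cY(p)$ is at most
$CP(i,b)/p$.
\item[(iii)] The probability that some side walk from $(0,a)$ avoids $\cY(p')$
and can be continued by an $M$-step into $\cY(p)$ is at most $CP(a,b)/(Mp)$.
The same holds for branches, with $a=i$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\cY^*$ consist of $\cY(p)$, the core points with $g\geq\beta p/4$, and all
core points that precede one of these core points in time and have its color.
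By Lemma~\ref{lem:cores}(b), $\cY(p)\subseteq\cY^*\subseteq\cY(p')$.
If a core point is outside~$\cY^*$, then so are all later core points of its
color, and the chain from it meets $\cY(p)$ with probability at most $\beta/4$.
So it reaches any given later core point of its color, avoiding $\cY^*$ and the
other colors, with probability at least $\beta/4$.

Consider a walk from $(0,a)$ that stops at its first visit to~$\cY^*$.
Delete its steps from its first core visit to its last visit to that color.
Do the same from the next core visit on, and so forth.
The remaining steps, with their times, form the {\em skeleton\/}~$\pi$ of the
walk.
Let $w(\pi)$ be the product of their weights.
There are at most $r$ gaps, and at most $r$ steps of~$\pi$ end in a core.
The last step of the walk is never deleted.

Fill the gaps of~$\pi$ with walks that avoid $\cY^*$ and the other colors.
This gives walks of total weight at least $(\beta/4)^rw(\pi)$ that stop at their
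first visit to~$\cY^*$ and have skeleton~$\pi$.
Different skeletons thus give disjoint events for the chain from $(0,a)$.
Since~$g$ is a martingale along that chain,
\begin{equation}\label{eq:skeleton}
\sum_\pi w(\pi)\leq(4/\beta)^r\,P(a,b)/p'\leq CP(a,b)/p .
\end{equation}

Given the past of~$X$, we have $\eps_l\leq z$ with probability at most~$nz$.
So a fixed pair of weight~$w$ in window~$l$ is an $M$-step with conditional
probability at most $nw/M$.
It is a side step with conditional probability at most $w^{1/\theta}/2$ if it
does not end in a core, and at most $(w/\beta)^{1/\theta}$ if it does.
It is the step of~$X$ with conditional probability at most~$w$.

Thus all steps of~$\pi$ are side steps with probability at most
$Cw(\pi)^{1/\theta}$.
Since $1/\theta>1$, summing and using \eqref{eq:skeleton} gives~(i).
The skeleton of a branch consists of steps of~$X$, at most one $c_1$-step, and
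some number~$k$ of side steps, in this order.
For given $\pi$ and~$k$ this has probability at most $C2^{-k}w(\pi)$.
Summing over $k$ and~$\pi$ gives~(ii).
In (iii), the continued walk first visits $\cY^*$ at its end.
Its last step therefore belongs to the skeleton and contributes a further factor
$n/M$.
\end{proof}

\subsection{Rare Transitions}

Let $\psi$ be a positive function on $(0,1)$.
An interval with right end~$t'$ is {\em $(\psi,\eta_0)$-regular\/} if the
following holds for all $\eta\in(\eta_0,1)$ and all starting points $(t,x)$ in
the interval.
With probability at least $1-\eta$, the chain from $(t,x)$ up to time~$t'$
covers a pattern~$\sigma$ with $P_{t,t'}\geq\psi(\eta)$ on~$H_\sigma$.

\begin{lem}\label{lem:rare}
For every $\psi$ and $M\geq1$ there are $\gamma,\varphi,\eta_0>0$ with the
following property.
Let the interval be $(\psi,\eta_0)$-regular, and let $0<P(i,j)<\gamma$.
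Conditioned on $X_m=j$, with probability at least $1-1/M$, the path~$X$ covers a
cascade that is $(M,\varphi)$-sharp for~$P$.
\end{lem}
\begin{proof}
Put $\eps=P(i,j)$, $J=\{X_m=j\}$, and $h_t=P_{t,m}(X_t,j)$.
Then $h_t$ is the conditional probability of~$J$, a martingale with $h_0=\eps$.
We use thresholds $1=\gamma_1>\dots>\gamma_{\bar q}=\gamma$, where $\bar q$
depends only on~$n$.
The numbers $\gamma_1,\dots,\gamma_q$ will determine constants $p_q$, $M_q$,
and $\varphi_q$, after which $\gamma_{q+1}$ is chosen small enough.
The constant~$\varphi$ is chosen last.
Let $T_q$ be the first time with $h_t\geq\gamma_q$.
On~$J$ we have $0<T_{\bar q}\leq\dots\leq T_1\leq m$.

We discard subsets of~$J$ of probability at most $\xi\eps$ each.
Their number is bounded in terms of~$n$.
So we can fix $\xi\in(0,1)$ in advance such that their total probability is at
most $\eps/M$.
Put $\eta_0=\xi\gamma/2$.

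{\em The path after $T_q$.}
The time $T_q$ is finite with probability at most $\eps/\gamma_q$.
We may therefore discard any event whose conditional probability at time~$T_q$
is at most $\xi\gamma_q$.
This lets us assume the following for all~$q$.
\begin{enumerate}
\item[(a)] The path after $T_q$ covers a pattern $\sigma_q$ with
$P_{T_q,m}\geq\psi(\xi\gamma_q)$ on $H_{\sigma_q}$.
\item[(b)] From $T_q$ until the first core visit at or after $T_q$, or
until~$m$ if there is none, the number of steps is bounded above and their
weights are bounded below, in terms of $\xi\gamma_q$.
\item[(c)] If $q<\bar q$, then $h_t\geq\gamma_{q+1}$ for all $t\geq T_q$.
\end{enumerate}
Here (a) is regularity.
For (b), the chain avoids the cores for $L$ steps with probability at most
$(1-\beta)^L$, and one of $L$ steps has weight below~$z$ with probability at
most $Lnz$.
For (c), the event~$J$ has probability below $\gamma_{q+1}\leq\xi\gamma_q$ once
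$h_t<\gamma_{q+1}$.

By (a) and (b), there is a constant $p_q\in(0,1]$ such that
$P_{T_q,m}\geq p_q$ on the following digraphs.
The first is $H_{\sigma_q}$.
The others are $H_\tau H_{\sigma_{q'}}$, where $q'<q$, there is no core visit in
$[T_q,T_{q'})$, and~$\tau$ is the product of the step patterns from $T_q$ to
$T_{q'}$.
Choose $M_q$ large compared with $M/(\xi p_q)$.
Let $\varphi_q$ be the constant that (T3) for windows gives for~$M_q$.
We require $\gamma_{q+1}/\gamma_q$ to be below the accompanying threshold, below
$\gamma_0$, and below $\beta/2$.

{\em Unlikely targets.}
We may further assume the following, for all $q<\bar q$ and all $a$ and~$b$,
where $\cY$ refers to the target~$b$.
\begin{enumerate}
\item[(d)] If $P(a,b)<M\eps$, then no side walk from $(0,a)$ meets $\cY(p_q')$
or can be continued by an $M_q$-step into $\cY(p_q)$.
\item[(e)] If $P(i,b)<M\eps$, then no branch that ends before time $T_{q+1}$ can
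be continued by an $M_q$-step into $\cY(p_q)$.
\item[(f)] If $P(i,b)<M\eps$ and $T_{q'}<T_{q+1}$, then no branch that ends at
time $T_{q'}$ can be continued by a side walk into $\cY(p_q)$.
\item[(g)] If $P(i,b)<\varphi\eps$, then no branch meets $\cY(p_q')$ or can be
continued by a $\varphi_q$-step into $\cY(p_q)$.
\end{enumerate}
We justify these with Lemma~\ref{lem:union}.
Statement (d) fails with probability at most
$C(M\eps/p_q')^{1/\theta}+CM\eps/(M_qp_q)$.
This is at most $\xi\eps$, because $\eps<\gamma_{q+1}$ and $1/\theta>1$.

For (e), the branches that avoid $\cY(p_q')$ contribute at most
$CM\eps/(M_qp_q)$.
The first time at which some branch meets $\cY(p_q')$ is a stopping time, and it
is finite with probability at most $CM\eps/p_q'$.
If it precedes $T_{q+1}$, then~$J$ has conditional probability below
$\gamma_{q+1}$.
So the other branches contribute at most $C\gamma_{q+1}M\eps/p_q'$.

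For (f), fix $k\geq0$.
With probability at most $C2^kM\eps$, some branch ends at time $T_{q'}$ in a
point with $2^{-k-1}<g\leq2^{-k}$.
Given the past at time $T_{q'}<T_{q+1}$, the event~$J$ has probability below
$\gamma_{q+1}$.
A side walk from such a point meets $\cY(p_q)$ with conditional probability at
most $C(2^{-k}/p_q)^{1/\theta}$, by part~(i) on $[T_{q'},m]$.
Points with $g=0$ contribute nothing.
The part of~$J$ on which (f) fails thus has probability at most
\[
CM\eps\sum_{k\geq0}2^k\min\big\{\gamma_{q+1},\,(2^{-k}/p_q)^{1/\theta}\big\}.
\]
The sum tends to~$0$ with $\gamma_{q+1}$, by dominated convergence.
Finally, (g) fails with probability at most
$C\varphi\eps\,(1/p_q'+1/(\varphi_qp_q))$, which is at most $\xi\eps$ for
small~$\varphi$.

It remains to find a sharp cascade for every path that was not discarded.

{\em Case 1: $T_{q+1}=T_q=l$ for some~$q$.}
Then $\eps_lh_l\leq h_{l-1}$ gives $\eps_l<\gamma_{q+1}/\gamma_q$.
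So step~$l$ covers a cascade that is $(M_q,\varphi_q)$-sharp for~$P_l$.
Multiply its first pattern on the left by the earlier step patterns, and its
last pattern on the right by~$\sigma_q$.
The path covers the new cascade.
Each edge $(a,b)$ of its background comes from a side walk up to time $l-1$,
followed by an $M_q$-step into $\cY(p_q)$.
Each early node~$b$ comes from a branch up to time $l-1$, followed by such a
step.
Each late node~$b$ comes from the path up to time $l-1$, followed by a
$\varphi_q$-step into $\cY(p_q)$.
The cascade is sharp by (d), (e), and~(g).

{\em Case 2: the $T_q$ are distinct.}
Let $q\leq\bar q-2$.
At a core visit in $[T_{q+1},T_q)$ we have $\gamma_{q+2}\leq h_t<\gamma_q$,
by~(c).
By Lemma~\ref{lem:cores}(b), every earlier visit to the same color has
$h_t\geq\beta\gamma_{q+2}/2>\gamma_{q+3}$.
So each color is visited in at most three of these intervals.
If $\bar q$ is large, there is a long run of consecutive intervals without core
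visits.

Color each pair of even indices in this run by the product of the step patterns
between the two times.
By Ramsey's theorem there are even $q_1<q_2<q_3<q_4$ all of whose pairs have the
same pattern~$\tau$.
Then~$\tau$ goes from a node~$v$ to itself, and $\tau\tau=\tau$.
Let~$\rho$ be the product of the step patterns up to $T_{q_4}$, and let
$\sigma=\sigma_{q_1}$.
The path covers $(\rho,\tau,\sigma)$.

Put $q=q_2$, so that $P_{T_q,m}\geq p_q$ on $H_\tau H_\sigma$.
Each edge $(a,b)$ of the background comes from a side walk that is in $\cY(p_q)$
at time~$T_q$.
Since $\early=B_{\rho\tau}F_\tau H_\tau H_\sigma$, each early node~$b$ comes
from a branch up to time $T_{q_3}<T_{q+1}$, followed by a side walk that is in
$\cY(p_q)$ at time~$T_q$.
For each late node~$b$, the point $(T_q,v)$ of the path is in $\cY(p_q)$.
The cascade is sharp by (d), (f), and~(g).
\end{proof}

\subsection{Accumulation of Rare Transitions}

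The chain may change its color with considerable probability although it is
unlikely to do so at any particular time.
This is where rule (R4) is needed.
The {\em leak\/} $\lambda(I)$ of an interval~$I$ is the maximum, over its core
points, of the probability that the chain from that point visits a core of
another color within~$I$.

\begin{lem}\label{lem:leak}
The leaks of intervals without common windows sum to at most~$C$.
There is a fixed function~$\psi_1$ such that every interval~$I$ is
$(\psi_1,2\lambda(I))$-regular.
\end{lem}
\begin{proof}
Start the chain in $Z_0^s$.
If~$I$ does not start at time~$0$ and its leak is attained at color~$s$, then
the first visit to another color falls in a window of~$I$ with probability at
least $\beta\lambda(I)/2$, by Lemma~\ref{lem:cores}(b).
These events are disjoint, so the leaks sum to at most $1+2r/\beta$.

Let $\eta>2\lambda(I)$, and start the chain anywhere in~$I$.
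Choose $L$ and then~$z$ in terms of~$\eta$ such that the following holds with
probability at least $1-\eta/2$.
The first $L$ and the last $L$ steps have weight at least~$z$, and, if there are
more than $2L$ steps, each of the two groups contains a core visit.
With probability at least $1-\lambda(I)$, all core visits have the same color.
If there are at most $2L$ steps, multiply the step patterns.
Otherwise use a plain pattern of the digraph \eqref{eq:E} between the first and
the last core visit, and step patterns before and after.
\end{proof}

\begin{lem}\label{lem:regular}
There is a fixed function~$\psi$ such that every interval is
$(\psi,0)$-regular.
Moreover, the matrices $P_{0,m}$ satisfy (T1).
\end{lem}
\begin{proof}
Fix $\eta\in(0,1)$ and an interval.
It suffices to consider chains that start at its left end.
Let~$M$ be a large constant multiple of $1/\eta$.
Take $\gamma,\varphi,\eta_0$ from Lemma~\ref{lem:rare} for $\psi_1$ and~$M$, and
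put $\lambda_0=\min\{\gamma,\eta_0,1/M\}/2$.
In this proof, ``bounded'' means bounded in terms of~$\eta$.

{\em Blocks.}
Cut the interval into a bounded number~$k$ of blocks, each of which is a single
window or has leak at most~$\lambda_0$.
To do so, extend a block until its leak exceeds~$\lambda_0$, cut on both sides
of its last window, and repeat.
Lemma~\ref{lem:leak} bounds the number of repetitions.
We include among the cuts the last time in the interval at which each tuple
$(Z_t^1,\dots,Z_t^r)$ occurs.
There are at most $2^{nr}$ such times.

Choose~$L$ with $(1-\beta)^L\leq1/(kM)$.
By Lemma~\ref{lem:leak} there is a bounded~$L'$ such that any $L'$ consecutive
windows contain an interval of length $2L$ with leak at most $1/(kM)$.
In each block longer than $2L'$, choose such an interval among the first $L'$
windows and one among the last $L'$ windows.
Their midpoints $t<t'$ delimit the {\em middle\/} $[t,t']$ of the block.
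Only boundedly many windows lie outside the middles.

{\em Good paths.}
Choose $z>0$ such that, with probability at least $1-1/M$, all steps outside the
middles have weight at least~$z$.
With probability at least $1-6/M$, the following holds for every middle.
The chain visits a core in each of $(t-L,t]$, $(t,t+L]$, $[t'-L,t')$, and
$[t',t'+L)$, and it sees only one color in $[t-L,t+L]$ and only one in
$[t'-L,t'+L]$.
Let $u_-\leq t<u$ and $u'<t'\leq u_+$ be the nearest core visits.
Then $u_-$ and~$u$ have a common color~$s$, and $u'$ and~$u_+$ have a common
color~$s'$.

Put $\lambda=\lambda([t,t'])$ and $\eps=P_{u,u'}(X_u,X_{u'})$.
If $s\neq s'$, we also require that
\[
\eps>\eps_*:=\frac{\lambda+1/k}{\beta M}
\]
and that the path from~$u$ to~$u'$ cover a cascade that is $(M,\varphi)$-sharp
for $P_{u,u'}$.
To bound the probability that this fails, fix the two end points.
We have $\eps\leq\lambda<\gamma$, and $[u,u']$ is $(\psi_1,\eta_0)$-regular by
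Lemma~\ref{lem:leak}.
By Lemma~\ref{lem:rare}, the failing paths between these points have total
weight at most $\max\{\eps_*,\eps/M\}=\eps_*$.
The time~$u$ is a stopping time, and the chain avoids the cores in $(u',t')$
with probability at most $(1-\beta)^{t'-u'-1}$.
So the requirement fails in this middle with probability at most
$n\eps_*/\beta$.
By Lemma~\ref{lem:leak}, these bounds sum to at most $C/M$.
Call a path {\em good\/} if it meets all the requirements above.
It is good with probability at least $1-\eta$.

{\em Amplification.}
Consider a good path and a middle with $s\neq s'$, and let
$(\rho,\tau,\sigma)$ be its cascade.
Suppose that $(a,b)\in R$ with $a\in Z_u^{s_1}$ and $b\in U_{u'+1}^{s_2}$.
Then the chain from $(u,a)$ has color~$s_2$ at time $u'+1\leq t'$ with
probability at least $\beta M\eps>\lambda$.
Hence $s_1=s_2$.
In the same way, an early node lies in no $U_{u'+1}^{s_2}$ with $s_2\neq s$.

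Let~$w$ be the last time in the interval with the same tuple of cores as~$u$.
It is a cut, while~$u$ lies strictly inside a block, so $w>u'$.
The digraph
\[
E=E_{u,w}=\bigcup_{s_1}U_{u+1}^{s_1}\times Z_u^{s_1}
\]
is stable, and its classes are the cores at time~$u$.
Multiply~$\sigma$ by the plain pattern of $E_{u',w}$ from $X_{u'}$ to a node
$y\in Z_u^{s'}$.
By the previous paragraph, the resulting cascade satisfies the hypotheses of
(R4), with $K=Z_u^s$ and $j'=y$.

Apply (R4).
For $u_1<u$ and $u_2>u'$, multiply the result by plain patterns of $E_{u_1,u}$
on the left and of $E_{u,u_2}$ on the right.
Since $E_{u',w}E_{u,u_2}=E_{u',u_2}$, we obtain a pattern from any given node of
$Z_{u_1}^s$ to any given node of $Z_{u_2}^{s'}$ with
\begin{equation}\label{eq:amplified}
F=E_{u_1,u_2},\qquad
B=Z_{u_2}^s\cup B_{\rho\tau\sigma}E_{u',u_2},\qquad
H=E_{u_1,u_2}\cup\big(U_{u_1+1}^s\times\late E_{u',u_2}\big),
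\end{equation}
where $\sigma$ and $\late$ refer to the original cascade.
By \eqref{eq:E} and sharpness, $P_{u_1,u_2}$ is at least
$(\beta^2/2)^2\min\{1,\varphi\eps_*\}$ on~$H$.
This is bounded below, because $\eps_*\geq1/(kM)$.

{\em Regularity.}
For each middle, the path from $u_-$ to~$u_+$ covers the pattern
\eqref{eq:amplified} with $(u_1,u_2)=(u_-,u_+)$ if $s\neq s'$.
If $s=s'$, it covers a plain pattern of $E_{u_-,u_+}$.
Use step patterns for all remaining steps.
There are boundedly many factors, and each factor's matrix is bounded below on
its digraph~$H$.
So the same holds for the product, which defines $\psi(\eta)$.

{\em Property (T1).}
Given a threshold $\delta\in(0,1]$, use the construction with
$\eta=\delta^2/(4n^4)$.
Note that the middles and~$z$ do not depend on the starting node.
For each $(a,b)$ with $P(a,b)\geq\delta$, independently draw a path from~$a$
conditioned to end at~$b$.
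Each fails to be good with probability at most $\eta/\delta$.
Two given paths both change color in one and the same middle with probability at
most $\sum\lambda^2/\delta^2\leq C\lambda_0/\delta^2\leq\eta/\delta^2$, where
the sum is over the middles.
So we can fix good paths of which at most one changes color in each middle.

For a middle, take the digraph~$H$ of \eqref{eq:amplified} for that path, with
$(u_1,u_2)=(t,t')$.
If no path has $s\neq s'$ there, take $E_{t,t'}$.
For a window~$l$ outside the middles, take the digraph that (T1) gives for $P_l$
and the threshold $\min\{z,\beta\}$.
It contains $E_l$ and the steps of all our paths.
The product of these boundedly many digraphs lies in~$\cM$, and~$P$ is bounded
below on it.
It contains every $(a,b)$ with $P(a,b)\geq\delta$: follow the path from~$a$
to~$b$, but between $u_-$ and~$u_+$ move through the cores.
\end{proof}

We can now finish the induction step.
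Let $\eps=P(i,j)>0$, and apply parts (i) and (ii) of Lemma~\ref{lem:union} with
$p=1$.
For a small constant~$c$, the following event has probability at most $\eps/4$:
some side walk joins $(0,a)$ to $(m,b)$ with $P(a,b)<c\eps^\theta$, or some
branch ends at $(m,b)$ with $P(i,b)<c\eps$.
Conditioned on $X_m=j$, with probability at least $3/4$, every covered pattern
therefore fits~$P$ with constants $c$ and~$\theta$.

Property (T1) is part of Lemma~\ref{lem:regular}.
If $\eps\geq\gamma$, the same lemma with $\eta=\gamma/2$ shows that, with
conditional probability at least $1/2$, the path covers a pattern with
$P\geq\psi(\gamma/2)$ on~$H$.
This gives (T2).
Lemma~\ref{lem:rare}, applied with~$\psi$ and $M\geq2$, gives (T3) in the same
way.
Hence the matrices $P_{0,m}$ form a tame set.
This proves Proposition~\ref{prop:tame}, and with it Theorems~\ref{thm:limits}
and~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

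For a given number of agents, one algorithm decides every statement which says
that an $\omega$-regular property of the communication digraphs, together with
some minimal confidence, implies asymptotic consensus.
Self-confidence, aperiodic cores, memory loss, and bounded delays are all
particular inputs.

The algorithm treats one value of~$n$ at a time, and it does not address a
prescribed value of~$\alpha$ or the speed of convergence.
The exact complexity of the problem also remains open, between the hardness
result of Theorem~\ref{thm:bo} and our exponential upper bound.

\begin{thebibliography}{99}

\bibitem{BHOT05}
V.~D. Blondel, J.~M. Hendrickx, A.~Olshevsky, and J.~N. Tsitsiklis.
Convergence in multiagent coordination, consensus, and flocking.
In {\em Proc.\ CDC-ECC}, 2005.

\bibitem{BO14}
V.~D. Blondel and A.~Olshevsky.
How to decide consensus? A combinatorial necessary and sufficient condition and
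a proof that consensus is decidable but NP-hard.
{\em SIAM J. Control Optim.}, 52, 2014. arXiv:1202.3167.

\bibitem{CMA08}
M.~Cao, A.~S. Morse, and B.~D.~O. Anderson.
Reaching a consensus in a dynamically changing environment: Convergence rates,
measurement delays, and asynchronous events.
{\em SIAM J. Control Optim.}, 47:601--623, 2008.

\bibitem{CB13}
B.~Charron-Bost.
Orientation and connectivity based criteria for asymptotic consensus.
arXiv:1303.2043, 2013.

\bibitem{CHJ15}
P.-Y. Chevalier, J.~M. Hendrickx, and R.~M. Jungers.
Efficient algorithms for the consensus decision problem.
{\em SIAM J. Control Optim.}, 53, 2015. arXiv:1409.6505.

\bibitem{FGHO14}
N.~Fijalkow, H.~Gimbert, F.~Horn, and Y.~Oualhadj.
Two recursively inseparable problems for probabilistic automata.
In {\em Proc.\ MFCS}, 2014. arXiv:1709.03122.

\bibitem{FGO12}
N.~Fijalkow, H.~Gimbert, and Y.~Oualhadj.
Deciding the value~1 problem for probabilistic leaktight automata.
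In {\em Proc.\ LICS}, 2012. arXiv:1104.3055.

\bibitem{GO10}
H.~Gimbert and Y.~Oualhadj.
Probabilistic automata on finite words: Decidable and undecidable problems.
In {\em Proc.\ ICALP}, 2010.

\bibitem{Mor05}
L.~Moreau.
Stability of multiagent systems with time-dependent communication links.
{\em IEEE Trans.\ Automat.\ Control}, 50:169--182, 2005.

\bibitem{Now13}
T.~Nowak.
Asymptotic consensus without self-confidence.
arXiv:1301.3784.

\bibitem{Paz71}
A.~Paz.
{\em Introduction to Probabilistic Automata}.
Academic Press, 1971.

\bibitem{Sim94}
I.~Simon.
On semigroups of matrices over the tropical semiring.
{\em RAIRO Inform.\ Th\'eor.\ Appl.}, 28:277--294, 1994.

\bibitem{Son08}
I.~M. Sonin.
The decomposition-separation theorem for finite nonhomogeneous Markov chains and
related problems.
In {\em Markov Processes and Related Topics}, IMS Collections~4, 2008.

\bibitem{Tsi84}
J.~N. Tsitsiklis.
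{\em Problems in Decentralized Decision Making and Computation}.
PhD thesis, MIT, 1984.

\bibitem{Wol63}
J.~Wolfowitz.
Products of indecomposable, aperiodic, stochastic matrices.
{\em Proc.\ Amer.\ Math.\ Soc.}, 14:733--737, 1963.

\end{thebibliography}

\end{document}
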